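\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\td}{\tilde d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Regret Bound for Contextual Rollout Bandits:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rollout scheduling in Reinforcement Learning with Verifiable Rewards (RLVR) can be modeled as a contextual bandit. Lu et al.\ (2026) state that their neural scheduler, CBS, has regret $\tilde O(\sqrt T(\td+S\sqrt{\td})+\sqrt T)$, where $\td$ is an effective dimension and $S$ is a kernel norm of the rewards. We do not give a simpler proof of that statement, because it is false under its stated assumptions. On a noise-free instance with two arms and bounded $\td$ and $S$, CBS of depth two has linear regret for every width, learning rate and exploration schedule. On a second instance, the hyperparameters of the original proof fail at every depth. We then prove two corrected statements by elementary linear algebra. If the scheduler is kept, the bound holds when the reward noise is bounded below, but it is then no better than linear. If the assumptions are kept, a deterministic scheduler with no tuning parameters attains the stronger bound $\tilde O(\td+S\sqrt{T\td})$. This proof takes about a page and uses no concentration inequality and no overparameterization theory.
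\end{abstract}

\section{Introduction}

RLVR trains a language model on its own sampled responses, or rollouts, and these differ in how much they help. Lu et al.~\cite{lu} treat each rollout as an arm of a contextual bandit. Their scheduler CBS scores the arms with a ReLU network, plays either the best-scoring arm or the newest one, and takes a gradient step on the observed reward. Their main theorem \cite[Theorem~5.4]{lu} bounds its regret through the Neural Tangent Kernel (NTK).

The proof relies on several lemmas about wide networks, and it uses two of them in incompatible ways. One says that all networks in a small ball around the initialization give nearly the same scores. The other says that some network in this ball fits all the rewards. Together they imply that the untrained network already fits the rewards. No other argument can close the gap, since the theorem itself has a counterexample.

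A correct theorem must therefore add a hypothesis or change the scheduler. We do each in turn, starting from one observation: the realized rewards are an \emph{exactly} linear function of the kernel features, with norm $S$. Interpolation can then take the place of statistical estimation.

Our results are as follows.
\begin{itemize}
\item \textbf{Counterexamples.} The stated theorem is false (Theorem~\ref{thm:false}), and the hyperparameters chosen in its proof give linear regret at every depth (Theorem~\ref{thm:depth}).
\item \textbf{The Original Scheduler.} The stated inequality holds for CBS, and for any other scheduler, if the noise or the least eigenvalue of the NTK matrix is not too small (Theorem~\ref{thm:any}).
\item \textbf{The Original Assumptions.} With no added hypothesis, a different scheduler satisfies a stronger inequality (Theorem~\ref{thm:main}). Its exploration rounds are counted by one application of Hadamard's inequality.
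\end{itemize}

\section{Related Work}

\subsection{Neural Contextual Bandits}
Regret bounds in terms of $\td$ and $S$ come from kernel bandits \cite{valko} and NeuralUCB \cite{zhou}. From the latter we take the idea of writing the reward vector as a linear function of norm about $S$. The regression lemmas of \cite{lu} are quoted from Ban et al.~\cite{ban}. Deb et al.~\cite{deb} showed that the bounds for NeuralUCB and Neural Thompson Sampling can be $\Omega(T)$, and Theorem~\ref{thm:any} is an observation of the same kind. Such results show that a bound can be uninformative. In our counterexamples the bound is small and the algorithm violates it.

The mechanisms behind the counterexamples are known. The odd part of a two-layer ReLU network without biases is linear \cite{basri,zhang}, and our first instance is a bandit analogue of the ``fan'' data set of Zhang, Saxe and Latham~\cite{zhang}. The second uses the tendency of greedy rules to settle on a bad arm; see, for example, \cite{slivkins}.

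\subsection{Interpolation and Leverage Scores}
The error bound for kernel interpolation in Lemma~\ref{lem:interp} is classical and is used for noise-free bandits in \cite{vakili}. Engel, Mannor and Meir~\cite{engel} retain a point when its interpolation residual exceeds a fixed threshold. Online ridge leverage scores are due to Cohen, Musco and Pachocki~\cite{cohen}, and the bound on their sum is the usual elliptical potential argument \cite{abbasi}. Our addition is to use the leverage score as the threshold for the residual, which lets the scheduler run without knowing $S$. We do not know of an earlier use of this rule.

\section{Problem Formulation}

\subsection{Preliminary}\label{sec:prelim}
The network of \cite{lu} has depth $L\ge2$, width $m$ and no biases:
\[
s_\phi(h)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1h)),\qquad h\in\R^{10},\quad \sigma(x)=\max(x,0).
\]
The initial weights $\phi_0$ are independent, with law $\mathcal N(0,1/m)$ in $W_L$ and $\mathcal N(0,2/m)$ elsewhere.

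For standard Gaussians $a,b$ with correlation $x$, one has \cite{cho}
\[
2\E[\sigma(a)\sigma(b)]=f(x):=\frac{\sqrt{1-x^2}+x(\pi-\arccos x)}{\pi},
\qquad
2\E[\sigma'(a)\sigma'(b)]=f'(x)=\frac12+\frac{\arcsin x}{\pi}.
\]
On unit vectors, the NTK of \cite[Definition~B.1]{lu} therefore takes the following form.

\begin{definition}[NTK matrix]
Let $\Sigma_0(x)=\Theta_0(x)=x$, and for $q\ge1$ let
\[
\Sigma_q=f(\Sigma_{q-1}),\qquad
\Theta_q=\Theta_{q-1}\,f'(\Sigma_{q-1})+\Sigma_q,\qquad
k_q=(\Theta_q+\Sigma_q)/2 .
\]
The NTK matrix of unit vectors $h_1,\dots,h_n$ is $H_{ij}=k_L(\ip{h_i}{h_j})$. In particular, $H_{ii}=(L+2)/2$.
\end{definition}

The usual convention pairs a network of depth $L$ with $k_{L-1}$. We follow \cite{lu} and point out where the difference matters.

\subsection{Contextual Rollout Bandit}
In round $t\in[T]$ the scheduler sees a set $\mathcal C_t$ of $M$ arms, which may depend on the past. Number all $n=TM$ arms in order of appearance. Arm $i$ has a representation $h_i$ and a reward $r_i\in[0,1]$. The scheduler plays $a_t\in\mathcal C_t$ and observes only $r_{a_t}$. Let $\mathcal G_t$ be the information available before the rewards of round $t$ are drawn, including $a_t$. For $i\in\mathcal C_t$ put $g_i=\E[r_i\mid\mathcal G_t]$. Define
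\[
R_T=\sum_{t=1}^T\Big(\max_{i\in\mathcal C_t}g_i-g_{a_t}\Big),\quad
S=\sqrt{r^\top H^{-1}r},\quad
D=\log\det(I+H),\quad
\td=\frac{D}{\log(1+n)} .
\]
As in the proof in \cite{lu}, $r$ is the vector of realized rewards, and our upper bounds refer to this $S$. The main text of \cite{lu} identifies $r$ with $g$. Our counterexamples have $r=g$, so they apply under either convention.

\begin{definition}[CBS]
With probability $\epsilon_t$, play the newest arm of $\mathcal C_t$. Otherwise play an arm maximizing $s_{\phi_{t-1}}(h_i)$, with ties broken by position or at random. Then set
$\phi_t=\phi_{t-1}-\eta_2\nabla_\phi\big(s_{\phi_{t-1}}(h_{a_t})-r_{a_t}\big)^2$.
\end{definition}

\section{Methodology}\label{sec:method}

We now describe the scheduler of the corrected theorem. Write $H_A$ for the principal submatrix of $H$ on a set $A$. Empty determinants equal $1$.

\paragraph{Prediction and residual.} Given a set $A$ of arms with observed rewards, let
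\[
\mu_i(A)=H_{iA}H_A^{-1}r_A,\qquad
\tau_i(A)=H_{ii}-H_{iA}H_A^{-1}H_{Ai},
\]
with $\mu_i(\emptyset)=0$ and $\tau_i(\emptyset)=H_{ii}$. These are the kernel interpolant and its squared residual.

\paragraph{Threshold.} The online leverage score of arm $i$ is
\begin{equation}\label{eq:lev}
\ell_i=1-\frac{\det(I+H_{[i-1]})}{\det(I+H_{[i]})}.
\end{equation}
It depends only on the representations offered so far, whether or not they were played.

\begin{definition}[Interpolating scheduler]\label{def:alg}
Start with $A=\emptyset$. In round $t$:
\begin{enumerate}
\item \emph{Explore.} If some $i\in\mathcal C_t$ has $\tau_i(A)>e\,\ell_i$, play the first such arm and add it to $A$.
\item \emph{Exploit.} Otherwise, play the first arm of $\mathcal C_t$ that maximizes $\mu_i(A)$.
\end{enumerate}
Here $e$ is the base of the natural logarithm.
\end{definition}

\section{Theoretical Analysis}

We use the two assumptions of \cite{lu}. All proofs are in Appendix~\ref{app}.

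\begin{assumption}\label{as:unit}
$\|h_i\|_2=1$ and $g_i\in[0,1]$ for all $i\in[n]$.
\end{assumption}

\begin{assumption}\label{as:ntk}
$H\succeq\lambda_0I$ for some $\lambda_0>0$.
\end{assumption}

\begin{claim}[Theorem 5.4 of \cite{lu}]
Under Assumptions~\ref{as:unit} and~\ref{as:ntk}, for each $\delta\in(0,1)$ one can choose $m$, $\eta_2$ and $(\epsilon_t)$ so that, with probability at least $1-\delta$ over $\phi_0$, CBS satisfies
\begin{equation}\label{eq:claim}
\E[R_T]\le\E\Big[\tilde O\Big(\sqrt T\big(\td+S\sqrt{\td}\big)+\sqrt T\Big)\Big].
\end{equation}
\end{claim}

Expectations are conditional on $\phi_0$. We allow $\tilde O$ to hide constants depending on $L$ and $\delta$, and powers of $\log(TM)$ and $\log(1/\lambda_0)$.

We read the Claim as a statement about the bandit problem to which \cite{lu} reduces RLVR. Its proof uses only that problem, the two assumptions, and finiteness of the set of possible representations and rewards. The literal sampling pipeline does not satisfy Assumption~\ref{as:ntk} almost surely, since two responses to one prompt can coincide. Accordingly, our counterexamples are bandit instances with finite support, not runs of a language model.

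\begin{theorem}[The Claim is false]\label{thm:false}
Let $L=M=2$. For every $T\ge2$ there is a noise-free instance satisfying both assumptions, with $\lambda_0=\Omega(T^{-30})$, $S=O(1)$ and $\td=O(1)$, on which CBS has
\[
\E[R_T]\ge T/12
\]
for every $m$, $\eta_2$ and $(\epsilon_t)$ and every initialization.
\end{theorem}

On this instance the right side of \eqref{eq:claim} is $\tilde O(\sqrt T)$. The construction uses the fact that $k_L$ has one more layer than the network. The next result shows that neither reindexing the kernel nor excluding $L=2$ rescues the original proof.

\begin{theorem}[Failure at every depth]\label{thm:depth}
Fix $L\ge2$, and define $H$ by either $k_L$ or $k_{L-1}$. There are $c,m_0,T_0>0$, depending only on $L$, with the following property. For every $T\ge T_0$ there is a noise-free instance with $M=2$ satisfying both assumptions, with $\lambda_0=\Omega(T^{-30})$, $S=O(1)$ and $\td=O(1)$, such that for all $m\ge m_0$, $\eta_2>0$ and $(\epsilon_t)$, CBS has
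\[
R_T\ge\tfrac12\min\{T,\ c/\eta_2\}
\]
with probability at least $1/3$ over $\phi_0$.
\end{theorem}

The proof in \cite{lu} takes $\eta_2=R^2/\sqrt m$ and $m=\Omega(T^4R^4L^2)$, where $R=\tilde\Omega(T^{3/2})$. Then $\eta_2=O(T^{-2})$, and Theorem~\ref{thm:depth} gives regret at least $T/2$ for large $T$. Remark~\ref{rem:gap} identifies the step that fails. We next give conditions under which \eqref{eq:claim} does hold for CBS.

\begin{theorem}[Any scheduler]\label{thm:any}
Let both assumptions hold, and let $\nu=\frac1T\sum_t\E|r_{a_t}-g_{a_t}|$ be the average noise level. For every scheduler, including CBS with any hyperparameters and initialization,
\[
\E[R_T]\le T\le\min\bigg\{\frac{\sqrt{2(L+2)}}{\nu}\,\E\Big[S\sqrt{T\td}\Big],\ \ \frac{\log(1+TM)}{M\log(1+\lambda_0)}\,\E[\td]\bigg\},
\]
where the first term is omitted if $\nu=0$.
\end{theorem}

Thus \eqref{eq:claim} holds if $\nu$ is bounded below, or if $\lambda_0\ge1/(M\sqrt T)$. It also holds if $\tilde O$ may hide an arbitrary function of $\lambda_0$. In all these cases the bound is at least $T$, so it says nothing about learning. Our main positive result needs none of these conditions.

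\begin{theorem}[Corrected regret bound]\label{thm:main}
Under Assumptions~\ref{as:unit} and~\ref{as:ntk}, the interpolating scheduler explores at most $D$ times, and on every sample path
\begin{equation}\label{eq:path}
\sum_{t=1}^T\Big(\max_{i\in\mathcal C_t}r_i-r_{a_t}\Big)\le D+S\sqrt{2eTD}.
\end{equation}
Consequently,
\[
\E[R_T]\le\E\Big[\td\log(1+TM)+S\sqrt{2eT\td\log(1+TM)}\Big].
\]
\end{theorem}

This implies \eqref{eq:claim} for the new scheduler and improves the term $\sqrt T\,\td$ to $\td$. There is no failure probability and no width requirement, and the scheduler does not need to know $T$, $S$ or $\lambda_0$. On both counterexamples its regret is $O(\sqrt{T\log T})$.

\section{Conclusion}
The regret bound stated for CBS does not follow from its assumptions. The same assumptions give a stronger bound, with a short proof, once the network and its exploration rule are replaced by kernel interpolation and a leverage test. Our counterexamples leave open whether CBS can satisfy \eqref{eq:claim} with other hyperparameters, such as a much larger learning rate, when $L\ge3$ or the kernel is reindexed. They do not bear on the experiments or the buffer-size theorem of \cite{lu}.

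\appendix
\section{Proof of Theorems}\label{app}

Sections~\ref{app:interp} and~\ref{app:main} contain the whole proof of the corrected bound. Sections~\ref{app:kernel}--\ref{app:depth} concern only the counterexamples.

\subsection{Lemma on Interpolation}\label{app:interp}
Fix a sample path. Let $\psi_i\in\R^n$ be the $i$-th column of $H^{1/2}$, and let $w=H^{-1/2}r$. Then
\[
\ip{\psi_i}{\psi_j}=H_{ij},\qquad \ip{w}{\psi_i}=r_i,\qquad \|w\|=S .
\]
These vectors depend on the whole path and are used only in the analysis.

\begin{lemma}\label{lem:interp}
Let $\Pi_A$ be the orthogonal projection onto the span of $\{\psi_j:j\in A\}$. Then
\[
\tau_i(A)=\|(I-\Pi_A)\psi_i\|^2,\qquad r_i-\mu_i(A)=\ip{w}{(I-\Pi_A)\psi_i}.
\]
In particular, $|r_i-\mu_i(A)|\le S\sqrt{\tau_i(A)}$.
\end{lemma}

\begin{proof}
If $\Psi$ has columns $\psi_j$, $j\in A$, then $\Pi_A=\Psi H_A^{-1}\Psi^\top$. Substituting gives both identities, and Cauchy--Schwarz gives the inequality.
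\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $V_i=I+\sum_{j\le i}\psi_j\psi_j^\top$ and $V=V_n$. Then $\det V_i=\det(I+H_{[i]})$, and the matrix determinant lemma gives $\det V_{i-1}=(1-\psi_i^\top V_i^{-1}\psi_i)\det V_i$. By \eqref{eq:lev},
\begin{equation}\label{eq:pot}
\ell_i=\psi_i^\top V_i^{-1}\psi_i\ge\psi_i^\top V^{-1}\psi_i,
\qquad
\sum_{i=1}^n\ell_i\le-\sum_{i=1}^n\log(1-\ell_i)=D .
\end{equation}

\emph{Exploration rounds.} Let $A$ be the final explored set. For $i\in A$ let $\tau_i$ be the residual of arm $i$ just before it was added, so that $\tau_i>e\ell_i$. Let $\Psi$ have columns $\psi_i$, $i\in A$, in order. Gram--Schmidt gives $\Psi=QU$, where $Q$ has orthonormal columns, $U$ is triangular, and $U_{ii}^2=\tau_i$ by Lemma~\ref{lem:interp}.

By Cauchy interlacing, $\det(Q^\top V^{-1}Q)$ is at least the product of the $|A|$ smallest eigenvalues of $V^{-1}$. All eigenvalues of $V^{-1}$ lie in $(0,1]$, so this product is at least $\det V^{-1}=e^{-D}$. Hadamard's inequality bounds the determinant of a positive semidefinite matrix by the product of its diagonal entries. With \eqref{eq:pot}, we obtain
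\[
e^{-D}\prod_{i\in A}\tau_i\ \le\ \det(\Psi^\top V^{-1}\Psi)\ \le\ \prod_{i\in A}\ell_i\ \le\ e^{-|A|}\prod_{i\in A}\tau_i .
\]
Hence $|A|\le D$. Each exploration round contributes at most $1$ to the left side of \eqref{eq:path}.

\emph{Exploitation rounds.} In such a round, Lemma~\ref{lem:interp} gives $|r_i-\mu_i|\le S\sqrt{e\ell_i}$ for every $i\in\mathcal C_t$, where $\mu_i$ is the current prediction. For $i\ne a_t$ we have $\mu_i\le\mu_{a_t}$, so
\[
r_i-r_{a_t}\le S\sqrt e\,\big(\sqrt{\ell_i}+\sqrt{\ell_{a_t}}\big)\le S\Big(2e\sum_{j\in\mathcal C_t}\ell_j\Big)^{1/2}.
\]
By Cauchy--Schwarz and \eqref{eq:pot}, these rounds contribute at most $S\sqrt{2eTD}$ in total. This proves \eqref{eq:path}.

Finally, let $a_t^*$ be the first maximizer of $g_i$ over $\mathcal C_t$. Both $a_t^*$ and $a_t$ are $\mathcal G_t$-measurable, so $\E[R_T]=\E\sum_t(r_{a_t^*}-r_{a_t})$. Now apply \eqref{eq:path}.
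\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

\begin{proof}
Clearly $R_T\le T$. Let $A_t=\{a_1,\dots,a_{t-1}\}$ and $p_t=\mu_{a_t}(A_t)$. The vectors $(I-\Pi_{A_t})\psi_{a_t}$ are pairwise orthogonal, with squared norms at most $\kappa=(L+2)/2$. Lemma~\ref{lem:interp} and Bessel's inequality give
\[
\sum_t(r_{a_t}-p_t)^2\le\kappa S^2 .
\]
Since $p_t$ is $\mathcal G_t$-measurable, $|g_{a_t}-p_t|\le\E[\,|r_{a_t}-p_t|\mid\mathcal G_t]$. Therefore
\[
\nu T\le2\,\E\sum_t|r_{a_t}-p_t|\le2\sqrt{\kappa T}\,\E[S].
\]
Also $\td\ge1$, because $\det(I+H)\ge1+\operatorname{tr}H\ge1+n$. This gives the first bound. The second is a rearrangement of $D\ge TM\log(1+\lambda_0)$.
\end{proof}

\subsection{Lemma on Clustered Representations}\label{app:kernel}
From now on $T\ge2$ and $\gamma=T^{-5}$. The next lemma checks the hypotheses for both counterexamples. Its eigenvalue bound uses the standard method of power series and entrywise powers \cite{jacot,oymak}.

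\begin{lemma}\label{lem:cluster}
Fix $q\ge1$, a unit vector $\xi$, and a polynomial $P(x)=\sum_jp_jx^j$, which must be affine if $q=1$. Let $h_1,\dots,h_{2T}$ be unit vectors such that
\begin{enumerate}
\item[(i)] each lies within distance $T\gamma$ of one of at most six unit vectors, called centers;
\item[(ii)] for $i\ne j$, either $|\ip{h_i}{h_j}|\le\cos\gamma$, or $q\ge2$ and $h_i=-h_j$.
\end{enumerate}
Let $H_{ij}=k_q(\ip{h_i}{h_j})$ and $r_i=P(\ip{\xi}{h_i})$. Then $\lambda_{\min}(H)=\Omega(T^{-30})$, $S=O(1)$ and $\td=O(1)$, with constants depending only on $q$ and $P$.
\end{lemma}

\begin{proof}
Integrating the series of $\arcsin$ gives
\[
f(x)=\frac1\pi+\frac x2+\sum_{j\ge1}b_jx^{2j},\qquad b_j>0,\quad b_j=\Theta(j^{-5/2}).
\]
Hence $k_q(x)=\sum_jc_jx^j$ on $[-1,1]$, with all $c_j\ge0$. Coefficient by coefficient, we have $k_q\ge\Sigma_q$, $\Sigma_{l+1}\ge\Sigma_l/2$, and $\Sigma_2\ge b_1f^2\ge b_1xf/2$. Thus $c_0,c_1>0$ and $c_{2j}\ge c'b_j$ for all $j\ge1$, where $c'>0$ depends only on $q$. If $q\ge2$, we may also take $c_{2j+1}\ge c'b_j$.

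\emph{Least eigenvalue.} Let $G$ be the Gram matrix of the $h_i$. Its entrywise powers $G^{\circ j}$ are positive semidefinite, and $H=\sum_jc_jG^{\circ j}$. Put $N=T^{12}$, so that $(\cos\gamma)^{2N}\le e^{-N\gamma^2}=e^{-T^2}$. Let $K=G^{\circ2N}$ if $q=1$, and $K=\frac12(G^{\circ2N}+G^{\circ(2N+1)})$ otherwise. In the second case the entries of antipodal pairs vanish. So $K$ has unit diagonal, and its off-diagonal absolute row sums are at most $2Te^{-T^2}\le\frac12$. It follows that $K\succeq I/2$ and $H\succeq c'b_NK\succeq\Omega(T^{-30})I$.

\emph{Reward norm.} The vectors $\Phi_i=\bigoplus_j\sqrt{c_j}\,h_i^{\otimes j}$ have Gram matrix $H$. We have $r_i=\ip{\zeta}{\Phi_i}$ for $\zeta=\bigoplus_{j:p_j\ne0}p_jc_j^{-1/2}\xi^{\otimes j}$. Thus $S$ is the norm of the projection of $\zeta$ onto the span of the $\Phi_i$, and $S\le\|\zeta\|=O(1)$.

\emph{Effective dimension.} Since $f$ is Lipschitz and $f'$ is $\frac12$-H\"older on $[-1,1]$, the function $k_q$ is $\frac12$-H\"older. Moving each $h_i$ to its center changes inner products by $O(T^{-4})$ and entries of $H$ by $O(T^{-2})$. By Weyl's inequality, each of the $2T$ eigenvalues changes by $O(T^{-1})$, so $D$ changes by $O(1)$. The new matrix has rank at most six and trace $O(T)$. Hence $D=O(\log T)$.
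\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}}

\begin{proof}
Let $\omega(\theta)=(\cos\theta,\sin\theta,0,\dots,0)\in\R^{10}$, and give this representation the reward $(1+\cos3\theta)/2$. This is the polynomial $(1+4x^3-3x)/2$ in the first coordinate.

In round $t$, draw $J_t$ uniformly from $\{0,1,2\}$ and put $y_t=\omega(2\pi J_t/3+t\gamma)$. Offer $y_t$ and $-y_t$ in uniformly random order, the first being the newest. All draws are independent. The reward of $y_t$ exceeds that of $-y_t$ by $\cos(3t\gamma)\ge\frac12$.

Every representation lies within $T\gamma$ of one of the six points $\omega(j\pi/3)$. For two arms from different rounds, the difference of their angles is at distance at least $\gamma$ from $\pi\mathbb Z$. So Lemma~\ref{lem:cluster} applies on every path, with $q=2$.

Since $\sigma(x)-\sigma(-x)=x$, every network of depth two satisfies
\[
s_\phi(h)-s_\phi(-h)=W_2W_1h .
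\]
The three possible values of $y_t$ sum to zero. Whatever $\phi_{t-1}$ is, at least one of them therefore has $s_{\phi_{t-1}}(y_t)\le s_{\phi_{t-1}}(-y_t)$. Given the past, a greedy step plays $-y_t$ with probability at least $\frac13\cdot\frac12$, where the factor $\frac12$ allows for ties. An exploration step plays $-y_t$ with probability $\frac12$. Each round thus has expected regret at least $\frac1{12}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}\label{app:depth}

\begin{proof}
For $0\le t\le T$ let
\[
u_t=(\cos t\gamma,\sin t\gamma,0,0,\dots,0),\qquad
v_t=(0,\sin t\gamma,\cos t\gamma,0,\dots,0).
\]
Round $t\ge1$ offers $u_t$ and $v_t$, with $u_t$ the newest. The reward is the third coordinate, so $u_t$ earns $0$ and $v_t$ earns at least $\frac12$. Lemma~\ref{lem:cluster} applies for every $q\ge1$, with centers $u_0$ and $v_0$. All constants below depend only on $L$.

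\emph{Initialization.} A $p\times p'$ standard Gaussian matrix has operator norm above $\sqrt p+\sqrt{p'}+x$ with probability at most $e^{-x^2/2}$ \cite{ds}. So all layers of $\phi_0$ have operator norm at most $3$, with probability tending to $1$ as $m\to\infty$.

Let $z(h)$ be the output of the last hidden layer at $\phi_0$. Given two inputs $x,y$ to a hidden layer, the inner product of their outputs is an average of $m$ independent terms. Each term has mean $\|x\|\|y\|f(\cos\angle(x,y))$ and variance $O(\|x\|^2\|y\|^2)$. Applying Chebyshev's inequality layer by layer gives
\[
\|z(u_0)-z(v_0)\|^2\to2-2\Sigma_{L-1}(0)\quad\text{in probability}.
\]
The limit is positive, since $f(x)<1$ for $x<1$. Hence there are $\alpha,m_0>0$ such that for $m\ge m_0$, with probability at least $0.99$, the hidden layers have norms at most $3$ and $\|z(u_0)-z(v_0)\|\ge\alpha$. We may also assume $\Pr(\|W_L\|>3)\le0.01$.

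Condition on such hidden layers. Then $X(h)=\sqrt m\,s_{\phi_0}(h)$ is a centered Gaussian with standard deviation $\|z(h)\|\le3^L$. Likewise $X(h)-X(h')$ has standard deviation $\|z(h)-z(h')\|\le3^L\|h-h'\|$. Choose constants $b\in(0,1]$ and $B$ such that
\[
\Pr\big(X(u_0)-X(v_0)\ge2b\big)\ge0.45,\qquad \Pr\big(|X(u_0)|>B\big)\le0.01 .
\]
The sum $\sum_{t=1}^T\big(|X(u_t)-X(u_0)|+|X(v_t)-X(v_0)|\big)$ has mean at most $2\cdot3^LT^{-3}$. By Markov's inequality, for $T\ge T_0$ it exceeds $b$ with probability at most $0.01$. Altogether, with probability at least $0.99\cdot0.43-0.01>\frac13$, every layer has norm at most $3$ and
\begin{equation}\label{eq:init}
X(u_t)-X(v_t)\ge b,\qquad |X(u_t)|\le B+b\qquad\text{for all }t\in[T].
\end{equation}

\emph{Training.} Fix such a $\phi_0$ and put $\Lambda=L4^{L-1}$. If $\|\phi-\phi_0\|\le1$, every layer of $\phi$ has norm at most $4$. Treating the layers one at a time, we get for unit $h$
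\begin{equation}\label{eq:lip}
|s_\phi(h)-s_{\phi_0}(h)|\le\Lambda\|\phi-\phi_0\|,\qquad \|\nabla_\phi s_\phi(h)\|\le\Lambda,
\end{equation}
under any convention $\sigma'(0)\in[0,1]$. Set
\[
\rho=\frac{b}{3\Lambda\sqrt m},\qquad c=\frac{b}{6\Lambda^2(B+2b)} .
\]
Suppose $\|\phi_{t-1}-\phi_0\|\le\rho$. By \eqref{eq:lip}, each score has moved by at most $b/(3\sqrt m)$. By \eqref{eq:init}, the greedy arm is then $u_t$, which is also the exploration arm. Its reward is $0$, so the update has length at most
\[
2\eta_2\,|s_{\phi_{t-1}}(u_t)|\,\Lambda\le\frac{2\eta_2\Lambda(B+2b)}{\sqrt m}=\frac{\eta_2\rho}{c}.
\]
By induction, CBS plays $u_t$ in every round with $t-1\le c/\eta_2$. There are at least $\min\{T,c/\eta_2\}$ such rounds, and each has regret at least $\frac12$.
\end{proof}

\begin{remark}[The step that fails]\label{rem:gap}
The proof in \cite{lu} works in the ball of radius $R/m^{1/4}=O(1/T)$ around $\phi_0$. It invokes its Lemma~B.6 to find a network in this ball with total squared error $\tilde O\big((\sqrt{\td}+S)^2\td\big)$. On the instance above, that quantity is $\tilde O(1)$. However, \eqref{eq:init} and \eqref{eq:lip} show that for large $T$ every network in the ball has $s_\phi(v_t)\le\frac14$ for all $t$. Its squared error is therefore at least $T/16$. So the lemma, in the form used there, fails with probability at least $\frac13$.
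\end{remark}

\end{document}
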